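# The Price of an Ambiguity Set: Query Complexity of Distributed Distributionally Robust Optimization with Non-Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed distributionally robust optimization (DRO), a master minimizes the worst-case mixture of $N$ smooth non-convex worker losses over an ambiguity set $\mathcal P$. We ask how the number of worker queries needed for an $\varepsilon$-stationary point depends on $\mathcal P$.

We introduce a Rademacher-type functional $\kappa(\mathcal P)$ and show that $\tilde O(N+(\sqrt N+\kappa(\mathcal P))\varepsilon^{-2})$ queries suffice for every set. We prove a matching lower bound against all randomized algorithms for every individual set with $\kappa(\mathcal P)\ge N^{3/4}\log^3N$. No symmetry or other structure is assumed, and the exponent $3/4$ in this condition cannot be lowered.

We also determine the worst-case price of $M$ cutting planes. At high accuracy it is $N^{3/4-1/(2(M-1))+o(1)}M^{1/4}\varepsilon^{-2}$ for all $3\le M\le N$. Thus three cutting planes cost only logarithmic factors more than a plain average, while four cost $N^{7/12}\varepsilon^{-2}$. Finally, we evaluate the price of the $CD$-norm set with an arbitrary prior.

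## 1 Introduction

Consider $N$ workers, where worker $j$ holds a smooth, possibly non-convex loss $f_j:\mathbb R^d\to\mathbb R$. A model with small average loss may serve some workers badly. Distributed DRO [1, 2] therefore solves
$$\min_w\;F(w):=\max_{p\in\mathcal P}\sum_j p_jf_j(w),\tag{1}$$
where the ambiguity set $\mathcal P$ is a nonempty closed convex subset of the probability simplex.

Jiao, Yang and Song [1] build $\mathcal P$ around a prior, with a budget that tunes robustness. They replace it by at most $M$ cutting planes, and let the master proceed after hearing from only a few workers. Their iteration bound is $O(\varepsilon^{-6})$ and grows with $M$, which is their reason for discarding inactive cuts. This design raises three questions:

- Which feature of $\mathcal P$ decides how often the master must hear from its workers?
- Is the growth with $M$ real, and what is its rate?
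- What do a given prior and budget cost?

**Contributions.**

**1.** We identify the feature. Up to logarithms and an additive $N^{3/4}$, the coefficient of $\varepsilon^{-2}$ in the query complexity equals $\kappa(\mathcal P)$ for every ambiguity set (Theorems 1 and 2).

**2.** We determine the price of $M$ cutting planes over the whole range of $M$ (Theorem 3). For small $M$, the optimal method searches over guesses of the losses instead of estimating them accurately.

**3.** We give an explicit formula for the $CD$-norm set of [1]. It is tight up to logarithms whenever it exceeds the $\sqrt N$ price of a plain average (Theorem 4).

## 2 Preliminaries

### 2.1 Distributionally Robust Optimization

Problem (1) composes a convex function with a smooth map. Trust-region and prox-linear methods solve it with $O(N\varepsilon^{-2})$ queries [3, 4]. For a plain average, variance reduction gives $O(N+\sqrt N\varepsilon^{-2})$ [5], which is optimal [6].

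Zhang and Xiao [7] obtain $O(N+N^{4/5}\varepsilon^{-2})$ for a convex Lipschitz function of an average of $N$ smooth maps. This covers a fixed number of cuts with weights $O(1/N)$. Wu et al. [8] determine the complexity of jointly smooth finite-sum nonconvex–concave problems, in the worst case over dual domains of a given diameter. These results do not determine the complexity of a prescribed ambiguity set.

Let $s$ be uniform on $\{\pm1\}^N$. A *response* is a map $p:\{\pm1\}^N\to\mathcal P$. Define
$$I_j(p)=\mathbb E[s_jp_j(s)],\qquad \kappa(\mathcal P)=\max_{p:\ I(p)\ge0}\Big(\sum_jI_j(p)^{1/3}\Big)^{3/2}.\tag{2}$$
So $\kappa$ measures how well the worst-case weights can follow independent fluctuations of many workers at once. We also write
$$\operatorname{Rad}(a)=\mathbb E\max_{p\in\mathcal P}\sum_js_ja_jp_j=\max_{\text{responses }p}\langle a,I(p)\rangle .$$
This function is convex and even in each $a_j$, hence nondecreasing in each $|a_j|$.

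### 2.2 Cutting Planes and the $CD$-norm Set

Each cutting plane in [1] is a constraint $\sum_jp^l_jf_j(w)\le h$ on an epigraph variable $h$, where $p^l$ is a distribution. A relaxation with $M$ cuts is therefore problem (1) for $\mathcal P=\operatorname{conv}\{p^1,\dots,p^M\}$.

For a prior $q$, widths $0<\tilde p_j\le q_j$ and a budget $\Gamma>0$, the $CD$-norm set is
$$\mathcal P_{CD}=\Big\{p:\ |p_j-q_j|\le\tilde p_j,\ \ \sum_j|p_j-q_j|/\tilde p_j\le\Gamma,\ \ \mathbf 1^\top p=1\Big\}.$$

## 3 POLL

Our first method is **P**rox-linear **O**ptimization with **L**azy **L**inearizations (POLL). It combines first-order corrected value estimates [7] with nested reference points [9], and takes its polling rates from (2).

Both of our algorithms replace each $L$-smooth loss by $f_j(\eta\,\cdot)/(L\eta^2)$, for a step length $\eta$ of order $\varepsilon/L$. The losses are then 1-smooth, and steps have length at most 1.

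Let $p^*$ attain (2) and fix any $q\in\mathcal P$. Set
$$\nu_j=(\kappa I_j(p^*))^{1/3},\qquad \rho_j=\nu_j+\sqrt Nq_j+N^{-1/2},$$
$$h=\lceil\log_2\sqrt N\rceil,\qquad\pi_{jk}=\min\{1,h4^k\rho_j^2\}.$$
Write $\ell_j^t$ for the linearization of $f_j$ at $w^t$. The *level* of iteration $t$ is the largest $k\le h$ such that $2^k$ divides $t$.

**Algorithm 1 (POLL).** Start at $w^0=0$. In iteration $t=0,\dots,T-1$, of level $k$:

1. If $k=h$, query all workers and set $\hat\ell^t=\ell^t$.
2. If $k<h$, let $t'=t-2^k$ and draw independent $\delta_j\sim\mathrm{Bernoulli}(\pi_{jk})$. Query the workers with $\delta_j=1$ at $w^t$ and $w^{t'}$. For all $j$, set $\hat\ell_j^t=\hat\ell_j^{t'}+(\delta_j/\pi_{jk})(\ell_j^t-\ell_j^{t'})$.
3. Let $w^{t+1}$ minimize $\max_{p\in\mathcal P}\langle p,\hat\ell^t(x)\rangle$ over $\|x-w^t\|\le1$.

Output one of $w^0,\dots,w^{T-1}$ uniformly at random.

## 4 Search by Iterated Elimination of Value Estimates

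With few cuts, it is cheaper to guess their values and discard a guess once it stops producing descent. We call this method SIEVE.

Fix $M\ge3$. Let $K=M-1$ and $g_l=\sum_jp_j^lf_j$, so that $F=\max_lg_l$. Let $\lambda$ be the least fourth power of an integer with $\lambda\ge\max\{16,\log_2N\}$. Put
$$\mu=\lambda^{(K+2)/4},\quad H=\Big\lceil\frac{\log N}{K\log\lambda}\Big\rceil,\quad D_i=\mu^i,\quad r_i=\lambda^{i-2},\quad\iota_i=\frac{\lambda^{i-5}}{2\mu^i}.$$
Then $\lambda\le\mu\le\lambda^{K-1}$, $H\le\lambda$, and $\iota_i$ is nonincreasing. Divide $[-r_i,r_i]^K\times\{0\}\subset\mathbb R^M$ into $(\lambda+2)^K$ equal cubes, and let $Z_i$ be the set of their centers.

**Algorithm 2 ($\mathrm{SIEVE}_i(w,v,Y)$).** Here $v_l$ is a guess of $g_l(w)$, and $Y_l$ is an estimate of $\nabla g_l(w)$.

*Level $0$.* Minimize $\max_l(v_l+\langle Y_l,x-w\rangle)$ over $\|x-w\|\le1$. If the minimum is at most $\max_lv_l-8$, return the minimizer. Otherwise record $w$ and fail.

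*Level $i\ge1$.* Set $(x,\hat v,\hat Y)=(w,v,Y)$, and let $z$ be the first element of $Z_i$. Repeatedly call $\mathrm{SIEVE}_{i-1}(x,\hat v+z,\hat Y)$.

- If the call fails, keep $x$ and pass to the next $z$. Fail when $Z_i$ is exhausted.
- If it succeeds, replace $x$ by its output. After the $\mu$-th success overall, return $x$.
- After any earlier success, refresh the estimates. For each $l$, draw $b_i=\lceil C(D_i/\iota_i)^2\log N\rceil$ workers independently from $p^l$, where $C$ is a large absolute constant, and set

$$\hat Y_l=Y_l+\operatorname{mean}_j\big[\nabla f_j(x)-\nabla f_j(w)\big],$$
$$\hat v_l=v_l+\langle Y_l,x-w\rangle+\operatorname{mean}_j\big[f_j(x)-f_j(w)-\langle\nabla f_j(w),x-w\rangle\big].$$

The master repeatedly calls $\mathrm{SIEVE}_H$ with exact data, as specified in Appendix C. A wrong guess still produces descent for a shifted objective. Since $r_i\ll D_{i-1}$, that descent also counts for every other guess at the same level. The number of guesses and the number of successful calls therefore add, rather than multiply.

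## 5 Complexity Analysis

**Assumption 1** (Smoothness and initial gap). Each $f_j$ has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$.

**Definition 1** ($\varepsilon$-stationary point). Let $\hat w=\arg\min_x\{F(x)+L\|x-w\|^2\}$. The point $w$ is $\varepsilon$-stationary if $2L\|w-\hat w\|\le\varepsilon$. This is the usual Moreau-envelope criterion [4].

**Definition 2** (Query complexity). A query sends a point $w$ to one worker $j$ and returns $(f_j(w),\nabla f_j(w))$. Computation at the master is free. Let $Q(\mathcal P,A)$ be the least query budget with which some randomized algorithm finds an $\varepsilon$-stationary point with probability at least $1/2$, on every instance of Assumption 1 in every dimension. By scaling, it depends on $L,\Delta,\varepsilon$ only through
$$A=L\Delta/\varepsilon^2 .$$

Below, $C$ and $N_0$ denote absolute constants, and $\lesssim$ hides an absolute constant.

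**Theorem 1** (Upper bound for every set). For $N\ge2$ and every $\mathcal P$, POLL gives
$$Q(\mathcal P,A)\lesssim N+(\sqrt N+\kappa(\mathcal P))\sqrt{\log N}\,A .$$

**Theorem 2** (Lower bound for each set). If $N\ge N_0$, $A\ge N$ and $\kappa(\mathcal P)\ge N^{3/4}\log^3N$, then
$$Q(\mathcal P,A)\ge\kappa(\mathcal P)A/\log^6N .$$

**Theorem 3** (Price of $M$ cutting planes). Let $A\ge N^2$. Let $Q_M$ be the supremum of $Q(\mathcal P,A)$ over polytopes with at most $M$ vertices, and put $e_M=\frac34-\frac1{2(M-1)}$.

(a) For each fixed $M\ge3$ there is $c_M>0$ such that, for all large $N$,
$$c_MN^{e_M}A\le Q_M\le N^{e_M}A\,(\log N)^{CM}.$$

(b) As $N\to\infty$, uniformly in $A$ and in $3\le M\le N$,
$$Q_M=N^{e_M+o(1)}M^{1/4}A .$$

**Theorem 4** ($CD$-norm). Define
$$\kappa_{CD}=\max\Big\{\Big(\sum_j(\gamma_j\tilde p_j)^{1/3}\Big)^{3/2}:\ 0\le\gamma_j\le1,\ \sum_j\gamma_j\le\Gamma\Big\}.$$
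Then $\kappa(\mathcal P_{CD})\le\kappa_{CD}$. If $N\ge N_0$, $A\ge N$ and $\kappa_{CD}\ge\sqrt N$, then
$$\kappa_{CD}A/\log^3N\lesssim Q(\mathcal P_{CD},A)\lesssim\kappa_{CD}A\sqrt{\log N}.$$

The proofs are in Appendices A–D.

The threshold in Theorem 2 is sharp up to logarithms. Lemma 8 gives a triangle with $\kappa\gtrsim N^{3/4}$, while Theorem 3 bounds its complexity by $\tilde O(\sqrt NA)$.

The lower bounds let the master choose every worker and receive each answer immediately. They therefore also hold for asynchronous methods whose delays are independent of the instance. With $S$ queries per iteration, at least $Q/S$ iterations are needed.

Our hard instances use the hidden chain and bounded radial map of Carmon et al. [10], a smooth progress indicator in the style of Arjevani et al. [11], and stage counting as in [6]. Forcing recovery of a hidden vector through a dual maximization also appears in [8], where the dual domain is a Euclidean ball chosen for the construction. Here the domain is prescribed and arbitrary. The main new step is Lemma 6, which extracts from it a worst-case distribution that cannot be predicted from few workers.

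## 6 Examples

The table gives the coefficient of $A$ at high accuracy, up to the factors in Theorems 3 and 4. The rows for cuts are worst cases over polytopes. The $CD$-norm rows apply when the entry is at least $\sqrt N$.

| Ambiguity set | Coefficient of $A$ |
|---|---|
| 3 cuts | $N^{1/2}$ |
| 4 cuts | $N^{7/12}$ |
| 5 cuts | $N^{5/8}$ |
| $N^\beta$ cuts, $0<\beta\le1$ | $N^{(3+\beta)/4}$ |
| $CD$-norm, $\Gamma\le1$ | $\sqrt\Gamma\sum_j\tilde p_j^{1/2}$ |
| $CD$-norm, $\Gamma=N$ | $(\sum_j\tilde p_j^{1/3})^{3/2}$ |
| $CD$-norm, $\Gamma=N$, $\tilde p_j=q_j\propto j^{-\beta}$, $1<\beta<2$ | $N^{(3-\beta)/2}$ |

All sets in the last row have total-variation diameter of constant order. Their exponents nevertheless fill the interval $(1/2,1)$, so diameter alone does not determine the price.

## 7 Conclusion

Above $N^{3/4}$, the single functional $\kappa$ determines the query complexity of non-convex DRO for every ambiguity set, up to logarithms. Below that level, searching over loss values can be cheaper, and we have determined the resulting exponent for every number of cuts.

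We have not characterized each individual set below the threshold, nor optimized the logarithms. Our algorithms also use exact local losses and choose which workers to poll. Sampling noise and adversarial delays are not treated.

# Appendix

## A Proof of Theorem 1

Norms are Euclidean, $\circ$ is the entrywise product, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. We work in the units of Section 3. Let
$$m_w(x)=\max_{p\in\mathcal P}\sum_jp_j\big(f_j(w)+\langle\nabla f_j(w),x-w\rangle\big),\qquad\operatorname{gap}(w)=F(w)-\min_{\|x-w\|\le1}m_w(x).$$
Smoothness gives $|F(x)-m_w(x)|\le\|x-w\|^2/2$.

**Lemma 1.** Every $w$ is $2\max\{1,\operatorname{gap}(w)\}$-stationary.

*Proof.* Let $D=\|\hat w-w\|$. The proximal objective is 1-strongly convex, so $F(\hat w)+D^2\le F(w)-D^2/2$. Hence $m_w(\hat w)\le F(w)-D^2$. If $D\ge1$, convexity of $m_w$ gives $\operatorname{gap}(w)\ge D$. ∎

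Coordinates that are constant on $\mathcal P$ affect neither $\kappa$ nor $\operatorname{Rad}$. We omit them in the next lemma.

**Lemma 2.** We have $\nu_j>0$, $\sum_j\nu_j=\kappa$ and $\operatorname{Rad}(\nu^{-2})\le1$. Any positive $\nu'$ with $\operatorname{Rad}(\nu'^{-2})\le1$ satisfies $\sum_j\nu'_j\ge\kappa$.

*Proof.* The vectors $I(p)$ form a compact convex set. A response depending only on $s_j$ can make $I_j$ positive and all other coordinates zero. The cube root has infinite slope at $0$, so $I^*=I(p^*)$ is positive. First-order optimality gives, for every response $p$,
$$\sum_j(I_j^*)^{-2/3}I_j(p)\le\sum_j(I_j^*)^{1/3}=\kappa^{2/3}.$$
This proves the claims about $\nu$. For $\nu'$, Hölder's inequality gives
$$\kappa^{2/3}\le\Big(\sum_jI^*_j/\nu_j'^2\Big)^{1/3}\Big(\sum_j\nu_j'\Big)^{2/3}\le\Big(\sum_j\nu_j'\Big)^{2/3}.\qquad∎$$

**Lemma 3.** Let $\zeta_j$ be independent and centered with $|\zeta_j|\le b_j$. Let $\|v_j\|\le1$ and $q\in\mathcal P$. Then
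$$\mathbb E\max_{p\in\mathcal P}\Big\|\sum_j\zeta_j(p_j-q_j)v_j\Big\|\le4\operatorname{Rad}(b).$$

*Proof.* By convexity in each variable, we may replace $\zeta_j$ by $b_js_j$. We use the Gaussian argument behind the little Grothendieck inequality.

For a standard Gaussian vector $g$, put $e_j=\|v_j\|\operatorname{sign}\langle v_j,g\rangle$. Then $v_j=\sqrt{\pi/2}\,\mathbb E[ge_j]$. Also $\|\mathbb E[gX]\|^2\le\mathbb EX^2$ for every scalar random variable $X$. Therefore
$$\max_p\Big\|\sum_js_jb_j(p_j-q_j)v_j\Big\|^2\le\frac\pi2\,\mathbb E_g\max_p\Big|\sum_js_jb_je_j(p_j-q_j)\Big|^2 .$$

Fix $g$. The maxima of the last sum and of its negative are both nonnegative, and each has mean at most $\operatorname{Rad}(b)$ over $s$. Any seminorm of a Rademacher sum has $L^2$ norm at most $\sqrt2$ times its mean [12]. The right side therefore has mean at most $4\pi\operatorname{Rad}(b)^2$. ∎

***Proof of Theorem 1.*** Unrolling the table update gives
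$$\hat\ell^t-\ell^t=\sum_r\zeta^r\circ(\ell^r-\ell^{r'}),\qquad\zeta_j^r=\delta_j^r/\pi_{jk}-1 .$$
The sum contains at most one iteration $r$ of each level $k<h$, and this iteration has $0\le t-r<2^k$.

The affine function $\ell_j^r-\ell_j^{r'}$ is determined before $\zeta^r$ is drawn. Its value at $w^r$ has magnitude at most $4^k/2$, and its slope has norm at most $2^k$. For $\|x-w^t\|\le1$, it therefore equals $4^k\langle v_j,y\rangle$, where $y=(1,2^{-k}(x-w^r))$ and $\|v_j\|,\|y\|\le\sqrt2$.

Moreover $4^k|\zeta_j^r|\le1/(h\rho_j^2)$. Applying Lemmas 2 and 3 conditionally at each level gives
$$\mathbb E\max_{p\in\mathcal P,\ \|x-w^t\|\le1}|\langle p-q,(\hat\ell^t-\ell^t)(x)\rangle|\le h\cdot\frac8h=8 .$$

The slope of $\langle q,\hat\ell^t-\ell^t\rangle$ is a sum of martingale differences. Its second moment is at most $h\sum_jq_j^2/(h\rho_j^2)\le1$.

Thus, on the unit ball around $w^t$, the estimated model differs from $m_{w^t}$ by a constant plus a uniform error $E_t$ with $\mathbb EE_t\le9$. It follows that
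$$F(w^{t+1})\le F(w^t)-\operatorname{gap}(w^t)+2E_t+\tfrac12 .$$

Take $\eta=\varepsilon/(168L)$ and $T=\lceil168^2A\rceil$, so that $T$ is at least the rescaled initial gap. Telescoping shows that the output has expected $\operatorname{gap}$ at most $20$. By Lemma 1 and Markov's inequality, it is $168$-stationary with probability at least $3/4$. In the original units, it is $\varepsilon$-stationary.

At most $(T-1)/2^k$ positive iterations have level $k$. Also $\sum_k2^{-k}\min\{1,4^kx^2\}\le4x$ for $x>0$. The expected number of queries is therefore at most
$$N+8\sqrt h\,(\kappa+2\sqrt N)(T-1).$$
Stopping at four times this number loses probability at most $1/4$. ∎

## B Proof of Theorem 2

For $J\subseteq[N]$, let $\mathcal P_J$ be the coordinate projection of $\mathcal P$, and let $\omega_J=\mathbb E\max_{p\in\mathcal P_J}|\langle p,s_J\rangle|$. Let $\xi$ be uniform on $[-1,1]^J$.

**Definition B.1** (Lock). An $(m,a)$-lock on $J$ consists of $z\in\mathcal P_J$, $G>0$, an orthogonal projector $\Pi$ on $\mathbb R^J$, amplitudes $\alpha\in[0,a]^J$, and a continuous map $U:\mathbb R^J\to\mathbb R^J$, with the following two properties.

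(L1) For every $c$, if
$$\varphi_c(u)=\max_{p\in\mathcal P_J}\langle p-z,c-Gu\rangle+\tfrac12\|\Pi u\|^2$$
has a subgradient of norm at most $1$ at $u$, then $\|u-U(c)\|\le1$.

(L2) Suppose a procedure adaptively reads at most $m$ coordinates of $\xi$ and then lists at most $m$ points. With probability at least $15/16$, every listed point is at distance at least $2$ from $U(\alpha\circ\xi)$.

**Lemma 4.** Suppose an $(m,a)$-lock exists on $J$. Let $R=C_1(1+\sqrt a+16a\omega_J)$ for a large absolute constant $C_1$. If $A\ge CR$, then $Q(\mathcal P,A)\gtrsim mA/R$.

*Proof.* **Construction.** Fix a smooth nondecreasing $\vartheta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\bar\vartheta=1-\vartheta$. Fix $\theta\in(0,1/2]$ with $\theta/2+4\theta\|\vartheta'\|_\infty\le1$, and put $W=16a\omega_J$.

Draw independent copies $\xi^1,\dots,\xi^T$ of $\xi$. Call $t$ *exceptional* if $\max_{p\in\mathcal P_J}|\langle p,\alpha\circ\xi^t\rangle|>W$. By convexity and Markov's inequality, this has probability at most $1/16$. Set $c^t=0$ for exceptional $t$, and $c^t=\alpha\circ\xi^t$ otherwise.

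For $y\in\mathbb R^T$ and $u\in\mathbb R^J$, define
$$\psi(r)=\int_0^r\bar\vartheta\Big(\frac{|r'|}2\Big)dr',\qquad\Psi(r)=\int_0^r\vartheta(|r'|)\,\bar\vartheta\Big(\frac{|r'|}{4R}\Big)dr',$$
$$\gamma_t(u)=\bar\vartheta(\|u-U(c^t)\|),\qquad\sigma_t(y)=\vartheta\Big(\frac{|y_{t-1}|}{2R}\Big)\,\bar\vartheta\Big(2\sum_{k\ge t}\vartheta\Big(\frac{|y_k|}R\Big)\Big).$$
The first factor of $\sigma_1$ is taken to be $1$. Set
$$\begin{aligned}\tilde f_j(y,u)={}&-\sum_t\Psi(y_t)-\theta\sum_t\sigma_t(y)\gamma_t(u)\psi(y_t)+\tfrac12\|\Pi u\|^2+G\langle z,u\rangle\\&+\mathbf 1_{j\in J}\Big(\sum_t\sigma_t(y)c_j^t-Gu_j\Big).\end{aligned}$$

Let $x$ have $T$ blocks of $D$ coordinates, and choose $i_t$ uniformly and independently in block $t$. The losses are
$$f_j(x,u)=\tilde f_j(y(x),u)+\tfrac\beta2\|x\|^2,\qquad y_t(x)=\bar\vartheta(\|x\|/B)\,x_{i_t},\qquad\beta=\frac\theta{16R}.$$
The parameters $B$, $D$ and $T$ are chosen below.

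**Smoothness and initial gap.** Suppose $t\ge2$ and $\sigma_t$ has a nonzero value or derivative at $y$. Then $|y_{t-1}|>2R$, so all earlier $\sigma_{t'}$ vanish near $y$. Hence at most one $\sigma_t$ contributes at any point.

Since $\vartheta\ge0$ has bounded second derivative, $\vartheta'^2\lesssim\vartheta$. Thus $Z=\sum_{k\ge t}\vartheta(|y_k|/R)$ satisfies $\|\nabla Z\|^2\lesssim Z/R^2$ and $\|\nabla^2Z\|\lesssim R^{-2}$. The derivatives of $\bar\vartheta(2Z)$ vanish unless $Z\le1$. Consequently
$$\|\nabla\sigma_t\|\lesssim1/R,\qquad\|\nabla^2\sigma_t\|\lesssim1/R^2 .$$

Now $|\psi|\le4$ and $|c_j^t|\le R^2$. So $\tilde f_j$ has Hessian bounded by an absolute constant, and $\|\nabla_y\tilde f_j\|\le B_0:=C(\sqrt T+R)$. The first two derivatives of $y(x)$ are $O(1)$ and $O(1/B)$. With $B=1+(1+CB_0)/\beta$, every $f_j$ is $L_0$-smooth for an absolute constant $L_0\ge1$.

We have $F(0)\le W$. Using $p_J=z$ and $|\Psi|\le8R$ gives $F\ge-8RT-4\theta-W$. The initial gap is therefore at most $12RT$.

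**Stationary points.** Suppose $F$ has a subgradient $\sum_jp_j\nabla f_j(x,u)$ of norm at most $\theta/2$, where $p$ attains the maximum in (1). Then $\beta\|x\|\le1+CB_0$. So $\|x\|\le B-1$, and $y_k=x_{i_k}$ near $x$. Coordinate $i_k$ of the subgradient is
$$\beta y_k-\Psi'(y_k)-\theta\sigma_k\gamma_k\psi'(y_k)+\sum_t\partial_k\sigma_t\cdot\big(\langle p_J,c^t\rangle-\theta\gamma_t\psi(y_t)\big).\tag{3}$$
The last sum has magnitude $O((W+1)/R)$, which is at most $1/4$ for large $C_1$. If $2\le|y_k|\le4R$, then (3) is at most $\theta/4-3/4<-\theta/2$. Hence each $|y_k|$ is either below $2$ or above $4R$.

Suppose $|y_T|<2$. Let $t-1$ be the last index with $|y_{t-1}|>4R$, taking $t=1$ if there is none. Near $y$ we have $\sigma_t=1$, and all other $\sigma_{t'}$ vanish.

The $u$-part of the subgradient is then a subgradient of $\varphi_{c^t}$ minus $\theta\psi(y_t)\nabla\gamma_t(u)$. By the choice of $\theta$ and (L1), $\|u-U(c^t)\|\le1$, so $\gamma_t(u)=1$. For $k=t$, expression (3) is now at most $\theta/4-\theta$, a contradiction. Hence $|y_T|>4R$.

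The proximal point of a $\theta/2$-stationary point has such a subgradient and lies within distance $1$ of it. Every $\theta/2$-stationary point therefore has $|y_T|>1$.

**Information.** Fix the random seed of an algorithm making at most $Q\le mT/2$ queries. Let $f_j^{[t]}$ be $f_j$ with $y_k$ replaced by $0$ for all $k\ge t$. This function depends only on $i_1,\dots,i_{t-1}$, on $c^1,\dots,c^{t-1}$, and on the single entry $c_j^t$ if $j\in J$. Its value and gradient agree with those of $f_j$ whenever
$$|y_k|\le1\ \text{ for all }k\ge t,\qquad\|u-U(c^t)\|\ge2 .$$

Run the algorithm against an ideal oracle that answers with $f^{[t]}$ during stage $t$, starting from $t=1$. An exceptional stage ends immediately. Any other stage ends when a query has $\|u-U(c^t)\|<2$, and that query is passed to the next stage. Stage $T+1$ uses the true losses.

Call a stage *short* if it ends with fewer than $m$ queries answered in it. Condition on all hidden indices, all earlier vectors $\xi^{t'}$, and the history before stage $t$. Its first $m$ queries can be simulated by reading at most $m$ coordinates of $\xi^t$, unless $t$ is exceptional. By (L2), the stage is short with conditional probability at most $1/8$.

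Finishing all $T$ stages requires at least $T/2$ short stages. By Markov's inequality, this has probability at most $1/4$.

The ideal process up to the end of stage $k$ is independent of $i_k$. Each vector $\bar\vartheta(\|x\|/B)x$ has at most $4B^2$ entries of magnitude above $1$. Take $D\ge32TB^2(Q+1)$. Then, with probability at least $7/8$, for every $k$, every query answered or output produced in a stage at most $k$ has $|y_k|\le1$.

On this event, the ideal and true runs coincide, and success requires finishing stage $T$. The success probability is thus at most $3/8$. Averaging over the seed gives a fixed instance with the same bound.

**Scaling.** Use the losses $(L/L_0)\eta^2f_j(\cdot/\eta)$ with $\eta=2L_0\varepsilon/(\theta L)$. They satisfy Assumption 1 for $T=\lfloor\theta^2A/(48L_0R)\rfloor$. Their $\varepsilon$-stationary points correspond to the $\theta/2$-stationary points above. ∎

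To build locks, we need to know how little a few coordinates reveal. For a vector-valued $V(\xi)$, let $\operatorname{Inf}_jV=\frac12\mathbb E\|V(\xi)-V(\xi')\|^2$, where $\xi'$ resamples coordinate $j$. The next proof adapts the revealment argument of Schramm and Steif [13].

**Lemma 5.** Let $n=|J|$, let $b$ be a positive integer, and suppose $\operatorname{Inf}_jV\le b/n$ for all $j$. Let $\mathcal F$ be the information obtained by adaptively reading at most $n/(16b^2)$ coordinates. Then
$$\mathbb E\|\mathbb E[V|\mathcal F]-\mathbb EV\|^2\le1 .$$

*Proof.* Let $V=\sum_{B\subseteq J}V_B$ be the Hoeffding decomposition [14]. Then $\operatorname{Inf}_jV=\sum_{B\ni j}\mathbb E\|V_B\|^2$. Write $V_k=\sum_{|B|=k}V_B$ for $k\ge1$. Let $S$ be the set of coordinates read, and let $\delta_j=\Pr(j\in S)$.

Given $\mathcal F$, the unread coordinates remain independent and uniform. Terms with different $B\setminus S$ are therefore conditionally orthogonal. Within $V_k$, the terms with $B\subseteq S$ sum to $\mathbb E[V_k|\mathcal F]$, and each $B$ disjoint from $S$ is alone in its class. Hence
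$$\mathbb E[\|V_k\|^2|\mathcal F]\ge\|\mathbb E[V_k|\mathcal F]\|^2+\sum_{|B|=k,\ B\cap S=\emptyset}\mathbb E\|V_B\|^2 .$$
Taking expectations and a union bound gives $\mathbb E\|\mathbb E[V_k|\mathcal F]\|^2\le\sum_j\delta_j\operatorname{Inf}_jV_k$.

By Cauchy–Schwarz, degrees $1,\dots,4b$ contribute at most $(4b\sum_j\delta_j\operatorname{Inf}_jV)^{1/2}\le1/2$ in $L^2$. Higher degrees contribute at most $(\sum_j\operatorname{Inf}_jV/(4b))^{1/2}\le1/2$. ∎

**Lemma 6.** Let $|J|=n$. Suppose a response $p^0$ satisfies $I_j(p^0)\ge\tau/n>0$ for all $j\in J$, and $\operatorname{Var}p_J^0\le v^2$. Put
$$\Lambda=\lceil\log_2(16nv^2/\tau^2)\rceil,\qquad b=5000\Lambda .$$
If $n\ge16b^2$ and $\tau^2/v^2\ge16b\log(32n)$, there is a lock on $J$ with $m=\lfloor n/(16b^2)\rfloor$ and $a=2b/\tau$.

*Proof.* **Choosing the gain.** Cauchy–Schwarz gives $\tau\le v\sqrt n$, so $\Lambda\ge4$. Maximizing over measurable $p:[-1,1]^J\to\mathcal P_J$, define
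$$\Phi(G)=\max_p\Big\{\sum_{j\in J}\min\{a\,\mathbb E[\xi_jp_j],\,b/n\}-\tfrac12G^2\operatorname{Var}p\Big\}.$$
The domain is convex and weakly compact in $L^2$, and the objective is concave and continuous. The maximum is therefore attained.

Let $G_k^2=2^kb/(2v^2)$. The choice $p(\xi)=\mathbb E[p_J^0\mid s_J=\operatorname{sign}\xi]$ has $\mathbb E[\xi_jp_j]\ge\tau/(2n)$ and variance at most $v^2$. Hence $\Phi(G_0)\ge3b/4$.

On the other hand, $\sum_j\mathbb E[\xi_jp_j]\le\sqrt{n\operatorname{Var}p}$ for every $p$. This gives $\Phi(G_\Lambda)\le a^2n/(2G_\Lambda^2)\le b/4$.

So some $k<\Lambda$ has $\Phi(G_k)-\Phi(G_{k+1})\ge b/(2\Lambda)$. Set $G=G_k$. Using any maximizer $p$ for $G_k$ as a candidate for $G_{k+1}$ shows that
$$G^2\operatorname{Var}p\ge b/\Lambda=5000.\tag{4}$$

**Choosing the amplitudes.** Write
$$\min\{aI,b/n\}=\min_{0\le\alpha_j\le a}\{\alpha_jI+(1-\alpha_j/a)b/n\}.$$
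Sion's minimax theorem gives a saddle point $(p,\alpha)$, and this $p$ attains $\Phi(G)$. If $\alpha_j>0$, then $a\,\mathbb E[\xi_jp_j]\le b/n$. Thus, for every $j$,
$$\alpha_j\mathbb E[\xi_jp_j]\le b/n.\tag{5}$$

Let $z=\mathbb Ep$. For every competitor $p'$ we have $\operatorname{Var}p'\le\mathbb E\|p'-z\|^2$, with equality at $p'=p$. So $p$ also maximizes
$$\mathbb E\big[\langle p',\alpha\circ\xi\rangle-\tfrac12G^2\|p'-z\|^2\big].$$
Maximizing pointwise gives $G(p(\xi)-z)=U(\alpha\circ\xi)$ almost surely, where
$$U(c)=\operatorname{Proj}_{G(\mathcal P_J-z)}(c/G).$$

Take $\Pi$ to be the identity. The optimality condition for this projection gives $0\in\partial\varphi_c(U(c))$. Since $\varphi_c$ is 1-strongly convex, (L1) follows.

**Unpredictability.** Let $V(\xi)=U(\alpha\circ\xi)$. If $\xi'$ resamples coordinate $j$, firm nonexpansiveness of projections gives
$$\|V(\xi)-V(\xi')\|^2\le\alpha_j\,(p_j(\xi)-p_j(\xi'))(\xi_j-\xi_j').$$
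By (5), $\operatorname{Inf}_jV\le b/n$. By (4), $\operatorname{Var}V\ge5000$. Moreover, $V$ is $\ell$-Lipschitz with
$$\ell^2=a^2/G_0^2=8bv^2/\tau^2\le\frac1{2\log(32n)}\le1 .$$

The uniform law on a cube $[-1,1]^k$ is a 1-Lipschitz image of a standard Gaussian. By the Gaussian Poincaré and concentration inequalities, an $\ell$-Lipschitz scalar function on it has variance at most $\ell^2$. It also falls more than $1$ below its mean with probability at most $e^{-1/(2\ell^2)}\le1/(32n)$. Both facts hold conditionally on the information $\mathcal F$ read by a procedure in (L2).

Let $Z=\|V-\mathbb EV\|$. Then $\mathbb EZ\ge\sqrt{4999}>70$. The triangle inequality gives
$$\sqrt{\operatorname{Var}(V|\mathcal F)}\ge\mathbb EZ-|\mathbb E[Z|\mathcal F]-\mathbb EZ|-\|\mathbb E[V|\mathcal F]-\mathbb EV\| .$$
Each subtracted term has mean at most $1$, the second by Lemma 5. Their sum exceeds $64$ with probability at most $1/32$. Outside that event, $\operatorname{Var}(V|\mathcal F)\ge36$.

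Every listed point $u$ then has $\mathbb E[\|V-u\|\mid\mathcal F]\ge\sqrt{35}>3$. So $\|V-u\|<2$ has conditional probability at most $1/(32n)$. A union bound over the $m\le n$ points proves (L2). ∎

***Proof of Theorem 2.*** Write $\mathcal L=\log N$. Since $\sum_jI_j(p^*)\le1$, we have $\sum_j\nu_j^3\le\kappa$. The workers with $\nu_j>2$ therefore carry at most a quarter of $\sum_j\nu_j=\kappa$. So do those with $\nu_j<\kappa/(4N)$.

The remaining workers fall into $O(\mathcal L)$ dyadic classes. Take the class $J_0$ with the largest total rate. Put $q=\mathbb Ep^*$, and discard the members with $q_j>2/|J_0|$, which are fewer than half. We obtain a set $J$ of size $n$ and a number $\bar\nu\in[\kappa/(4N),2]$ such that
$$\bar\nu\le\nu_j\le2\bar\nu\ \text{ and }\ q_j\le2/n\quad(j\in J),\qquad n\bar\nu\gtrsim\kappa/\mathcal L .$$
In particular, $n\gtrsim\kappa/\mathcal L$ and $n\bar\nu^4\ge(n\bar\nu)^4/N^3\gtrsim\mathcal L^8$.

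Let $p^0=T_\varrho p^*$, where $T_\varrho$ is the noise operator on $\{\pm1\}^N$ and $\varrho=(\log n)^{-1/2}$. By convexity, $p^0$ is a response, and $I_j(p^0)=\varrho\nu_j^3/\kappa$. We may therefore take
$$\tau=\varrho n\bar\nu^3/\kappa\gtrsim\bar\nu^2/\mathcal L^{3/2}.$$

Bonami's inequality states that $\|T_\varrho g\|_{L^2}\le\|g\|_{L^{1+\varrho^2}}$ [14]. Since $0\le p_j^*\le1$, it gives, for $j\in J$,
$$\|p_j^0\|_{L^2}\le q_j^{1/(1+\varrho^2)}\le2e/n .$$
So we may take $v=2e/\sqrt n$.

Now $\tau^2/v^2\gtrsim n\bar\nu^4/\mathcal L^3\gtrsim\mathcal L^5$ and $\Lambda\lesssim\mathcal L$. For large $N$, Lemma 6 gives a lock with
$$m\gtrsim n/\mathcal L^2,\qquad a\lesssim\mathcal L^{5/2}/\bar\nu^2 .$$

By Lemma 2 and monotonicity of $\operatorname{Rad}$,
$$\omega_J\le\|q_J\|+2\operatorname{Rad}(\mathbf 1_J)\le2/\sqrt n+8\bar\nu^2\lesssim\bar\nu^2 .$$
Hence $R\lesssim\mathcal L^{5/2}/\bar\nu=o(N)$. Lemma 4 yields
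$$Q(\mathcal P,A)\gtrsim n\bar\nu A/\mathcal L^{9/2}\gtrsim\kappa A/\mathcal L^{11/2},$$
which proves the theorem for large $N$. ∎

## C Proof of Theorem 3

For $c\in\mathbb R^M$, write $F_c=\max_l(g_l+c_l)$ and $|c|_*=\max_l|c_l-c_M|$. Between any two points, the decrease of $F_c$ differs from that of $F_{c'}$ by at most $2|c-c'|_*$.

The *offset* of a call $\mathrm{SIEVE}_i(w,v,Y)$ is $c=v-g(w)$. By induction, a level-$i$ call stays within distance $D_i$ of $w$. Call a run *accurate* if, in every level-$i$ refresh, the gradient means are within $\iota_i$ of their expectations and the value means are within $\iota_iD_i$.

**Lemma 7.** Consider an accurate run of $\mathrm{SIEVE}_H$ started with exact data. Every level-$i$ call in it, with offset $c$, has the following properties.

1. If it returns $x$, then $F_c(x)\le F_c(w)-(6-4i/\lambda)D_i$.
2. If it fails and $|c|_*\le r_i$, then some recorded point has $\operatorname{gap}$ at most $11$.

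*Proof.* Downward induction gives $\|Y_l-\nabla g_l(w)\|\le(H-i)\iota_i\le1$ in every level-$i$ call. For $i\ge1$, it follows that
$$|\hat v_l-g_l(x)-c_l|\le(H-i+1)\iota_iD_i\le r_{i-1}/(2\lambda).$$
So a subcall made with grid point $z$ has an offset $c'$ satisfying
$$|c'-c-z|_*\le r_{i-1}/\lambda.\tag{6}$$

We now induct upward. At level $0$, success decreases $F_c$ by at least $8-1-\frac12\ge6$. Failure with $|c|_*\le r_0$ gives $\operatorname{gap}(w)\le8+2r_0+1\le11$.

At level $i\ge1$, (6) gives $|c'-c|_*\le2r_i\le2D_{i-1}/\lambda$. Each successful subcall therefore decreases $F_c$ by at least $(6-4i/\lambda)D_{i-1}$. Summing over the $\mu$ successes proves the first claim.

If $|c|_*\le r_i$, some $z\in Z_i$ satisfies
$$|c+z|_*\le r_i/(\lambda+2)\le(1-1/\lambda)r_{i-1}.$$
By (6), every subcall using this $z$ has $|c'|_*\le r_{i-1}$. If the level-$i$ call fails, one of those subcalls failed. The second claim follows by induction. ∎

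For the lower bounds, form $M$ disjoint groups of $k=\lfloor N/M\rfloor$ workers. Let $\mathcal S_M$ be the convex hull of the uniform distributions on these groups.

**Lemma 8.** Let $3\le M\le N$. Every polytope with at most $M$ vertices has $\kappa\le N^{3/4}(2M\log M)^{1/4}$. Moreover, $\kappa(\mathcal S_M)\gtrsim N^{3/4}M^{1/4}$.

*Proof.* Put $\nu_j'=(2\log M\cdot\max_lp_j^l)^{1/4}$. The sub-Gaussian maximal inequality gives
$$\operatorname{Rad}(\nu'^{-2})\le\sqrt{2\log M}\,\max_l\|p^l\circ\nu'^{-2}\|\le1 .$$
Since $\sum_j\max_lp_j^l\le M$, Lemma 2 and Hölder's inequality give the upper bound.

For $\mathcal S_M$, let $\chi_l$ be the sign of the sum of $s$ over group $l$, and let $\bar\chi$ be the average of these signs. Give group $l$ the weight $(1+(\chi_l-\bar\chi)/2)/M$. These weights are nonnegative and sum to one.

For $j$ in group $l$, Khinchin's inequality gives $\mathbb E[s_j\chi_l]\ge1/\sqrt{2k}$. So $I_j\ge1/(4Mk\sqrt{2k})$ on $Mk\ge N/2$ coordinates. Substituting into (2) proves the lower bound. ∎

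***Proof of Theorem 3.*** **Upper bound in (a).** A level-$i$ call makes at most $(\lambda+2)^K+\mu\le(\lambda+3)^K$ subcalls and at most $\mu$ refreshes. Since $H\le\lambda$, a run contains at most $e^{3K}\lambda^{K(H-i)}$ calls of level $i$.

Since $\mu^4/\lambda^2=\lambda^K$, we have $b_i\lesssim\lambda^{Ki+10}\log N$. Also $\lambda^{KH}\le\lambda^KN$. A run therefore makes at most $N(\log N)^{O(M)}$ queries and records at most that many points.

The sampled gradient differences have norm at most $D_i$, and the sampled remainders have magnitude at most $D_i^2/2$. By Hoeffding's inequality in Hilbert space [16], each mean misses its tolerance with probability at most $N^{-4}$. For large $N$, a run is thus accurate with probability at least $1-N^{-2}$.

Take $\eta=\varepsilon/(22L)$. In each round, the master queries all workers at its current point $w$ and runs $\mathrm{SIEVE}_H$.

- If the run returns $x$, the master evaluates $F(x)$ exactly. It moves to $x$ if $F(x)\le F(w)-D_H$.
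- If the run fails, the master computes $\operatorname{gap}$ exactly at every recorded point. It stops if one of them has $\operatorname{gap}\le11$. By Lemma 1, that point is $\varepsilon$-stationary in the original units.

By Lemma 7, every accurate round moves or stops. There are therefore at most $1+22^2A/D_H$ accurate rounds. The expected number of other rounds is at most $2N^{-2}$ times this bound.

Checking the recorded points costs $N^2(\log N)^{O(M)}$ queries. It happens only in inaccurate rounds and in the last round. Since $D_H\ge N^{1/4+1/(2K)}$, the expected total number of queries is at most
$$(N^2+N^{e_M}A)(\log N)^{O(M)}.$$
Markov's inequality turns this into a fixed budget.

**Lower bound in (a).** Take $\mathcal P=\mathcal S_M$. Let $J$ be the union of the groups, $z$ the center of this regular simplex, and $E$ its direction space. Its inradius is $(kM(M-1))^{-1/2}$. Let $\Pi$ project onto $E^\perp$, and set
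$$G=M\sqrt k,\qquad\alpha_j=a=6G(16k)^{1/K},\qquad U(c)=(c-\Pi c)/G,\qquad m=\lfloor k/2\rfloor .$$

A subgradient of $\varphi_c$ has the form $\Pi u-G(p-z)$, where $p$ is a maximizer and the two parts are orthogonal. If its norm is at most $1$, then $\|p-z\|\le1/G$, so $p$ is in the relative interior. Thus $c-Gu\perp E$, and $\|u-U(c)\|=\|\Pi u\|\le1$. This is (L1).

Let $X_l$ be $k^{-1/2}$ times the sum of $\xi$ over group $l$. After $m$ reads, each group has at least $k/2$ unread coordinates. By Ball's theorem [15], a linear combination of independent uniform $[-1,1]$ variables with unit coefficient vector has density at most $1/\sqrt2$. So the $X_l$ are conditionally independent, with densities at most $1$.

For a listed point $u$, the event $\|u-U(a\xi)\|<2$ confines each of the $K$ differences $X_l-X_M$ to an interval of length at most $6G/a$. Conditioning also on $X_M$ bounds its probability by $(6G/a)^K=1/(16k)$. A union bound proves (L2).

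Finally, $\omega_J\le\sqrt{M/k}$. Since $K\ge2$, we get $R=O_M(N^{1/4+1/(2K)})$. Lemma 4 gives $Q_M\ge c_MN^{e_M}A$.

**Part (b).** Fix $\delta>0$, and choose $M_0\ge3$ with $1/(2(M_0-1))\le\delta$. For $M\le M_0$, apply (a).

For $M>M_0$, Theorem 1 and Lemma 8 give $Q_M\lesssim N^{3/4}M^{1/4}A\log N$. If $M\le\log^{13}N$, the lower bound follows from $Q_M\ge Q_{M_0}$ and (a). If $M>\log^{13}N$, it follows from Theorem 2 applied to $\mathcal S_M$.

In every case, $Q_M/(N^{e_M}M^{1/4}A)$ lies between $N^{-2\delta}$ and $N^{2\delta}$ once $N$ is large in terms of $\delta$. ∎

## D Proof of Theorem 4

For any response, the numbers $\gamma_j=\mathbb E|p_j-q_j|/\tilde p_j$ are feasible in the definition of $\kappa_{CD}$, and $I_j\le\gamma_j\tilde p_j$. Hence $\kappa(\mathcal P_{CD})\le\kappa_{CD}$, and Theorem 1 gives the upper bound.

For the lower bound, take an optimal $\gamma$ and put $d_j=\gamma_j\tilde p_j$. As in Lemma 2, all $d_j$ are positive. First-order optimality gives
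$$\sum_jd_j^{-2/3}|p_j-q_j|\le\sum_jd_j^{1/3}=\kappa_{CD}^{2/3}\qquad(p\in\mathcal P_{CD}).\tag{7}$$

Indices with $d_j<N^{-3}$ contribute at most $1$ to the middle sum. Divide the others into $O(\mathcal L)$ dyadic classes, where $\mathcal L=\log N$. Take the class with the largest contribution, and discard its large prior weights as in Appendix B. We obtain a set $J$ of size $n$ and a number $\bar d$ such that
$$\bar d\le d_j\le2\bar d\ \text{ and }\ q_j\le2/n\quad(j\in J),\qquad k:=n^{3/2}\bar d^{1/2}\gtrsim\kappa_{CD}/\mathcal L^{3/2}.$$
Since $n\bar d\le1$, we have $n\ge k\gtrsim\sqrt N/\mathcal L^{3/2}$.

Let $\bar s$ be the mean of $s$ over $J$. Define $p_j^0=q_j+\frac{\bar d}2(s_j-\bar s)$ for $j\in J$, and $p_j^0=q_j$ otherwise. This response satisfies Lemma 6 for large $N$, with
$$\tau=n\bar d/4,\qquad v=\bar d\sqrt n/2,\qquad\Lambda=6 .$$
We obtain a lock with $m\gtrsim n$ and $a\lesssim1/(n\bar d)=n^2/k^2$.

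By (7), $\omega_J\lesssim n^{-1/2}+\mathcal Ln\bar d$. Therefore
$$R\lesssim\frac nk+\frac nk\cdot\frac{\sqrt n}k+\mathcal L\lesssim\mathcal L^{3/2}\,\frac nk=o(N).$$
Lemma 4 gives $Q(\mathcal P_{CD},A)\gtrsim kA/\mathcal L^{3/2}\gtrsim\kappa_{CD}A/\mathcal L^3$. ∎
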